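# When the Actions Reveal the Communication Graphs of an N-coalition Game

Claude

*Autonomous unpublished manuscript*

**Abstract:** In an N-coalition game, each coalition is meant to act as one virtual player while its members run a consensus estimator on a private graph. This paper determines what an outsider who sees only the actions, and knows neither costs nor gains, can learn about these graphs under the seeking strategy of Ye and Hu. Suppose that the game is strongly monotone, the costs are smooth with bounded Hessians, the gains are small, and the actions carry Brownian noise of any positive intensity. For generic costs that couple at most $d\ge2$ actions at a time, one infinite run determines the coalitions and the restrictions of their Laplacian eigenspaces to all sets of at most $d$ members. It determines nothing else about the graphs. Generic pairwise couplings therefore reveal every tree and almost every graph. Generic couplings of order $\lceil m/2\rceil$ reveal every connected graph on $m\ge3$ members, and Paley graphs of prime order require this order. For one coalition with generic quadratic costs and a generic initial state, an arbitrarily short noise-free record suffices under an explicit spectral condition. Finally, a modified strategy is given that converges and keeps the graphs hidden, apart from a bound on their diameters.

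**Key Words:** Nash equilibrium seeking; N-coalition game; topology identification; Laplacian eigenspaces; privacy

## 1 Introduction

Games among groups of cooperating agents combine distributed optimization with Nash equilibrium seeking (see, e.g., [1]-[4]). In the N-coalition game of Ye and Hu [1], each coalition minimizes the sum of its members' private costs and is described as a virtual player. Its members estimate the gradient of this sum with the consensus protocol of [5], and each member moves its own action along the estimate. The estimates remain inside the coalition. The actions are public, since they enter the costs of the rivals.

This paper asks whether the virtual player is opaque: *can an outsider who watches only the actions tell who communicates with whom?* The equilibrium does not depend on the edges, and neither does the limiting gradient play derived in [1]. Moreover, the outsider measures no state of the estimator, and the inputs of the estimator are gradients of unknown functions. Nevertheless, the graph can usually be recovered. Mixed partial derivatives of the costs are symmetric, and the estimator breaks this symmetry in a way that records the Laplacian eigenvectors.

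*Related Works:* Coalition membership was learned in [6, 7] by presenting the agents with designed games, and a test for collusion from observed actions was proposed in [8]. These works do not consider a graph inside a coalition. The Laplacian of a consensus process was inferred in [9] from snapshots of the consensus states under white inputs. Networks with known node dynamics were identified from inputs and outputs in [10], and feedback that protects a topology was studied in [11]. Linear networks driven by unmeasured noise were treated in [12], where the aim is the dynamic dependence among the measured variables. Theorem 1 below is a nonlinear result of that kind. Here, however, every action generically depends on every other, whatever the graph is, so this dependence pattern does not display the edges.

Several ingredients have precedents. Symmetry of cross derivatives characterizes potential games [13], and its failure distinguishes a household from a single consumer [14]. Graphs were reconstructed from full eigenspaces in [15] and from boundary spectral data in [16]. Restrictions of eigenspaces to two vertices underlie the parallel vertices of [17], and nonvanishing eigenvector minors were used for graph sampling in [18]. To the best of our knowledge, identification of an unmeasured consensus layer inside a game with unknown costs has not been studied. The contributions are as follows.

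- For strongly monotone games with small gains, noisy actions and generic costs of a given interaction order, the information that the actions carry about the graphs is characterized exactly. Sharp bounds are obtained on the order needed to reveal every edge.
- A noise-free result is proved for one coalition with generic quadratic costs and initial state, provided that no Laplacian eigenvector has a zero entry and $1$ is not an eigenvalue.
- For the same class of strongly monotone games, a convergent strategy is designed whose action dynamics involve only the pseudo-gradient, the gains and a diameter bound.

Section 2 states the problem, Section 3 presents the results, Section 4 works through an example, and Section 5 concludes. The proofs are in Section 6.

*Notations:* The $j$th unit vector is $e_j$. We write $\partial_j=\partial/\partial x_j$ and $\partial_S=\prod_{j\in S}\partial_j$. For a vector or subspace $U$, $U|_S$ is its projection onto the coordinates in $S$. For a Laplacian $L$, let $U_\lambda=\ker(L-\lambda I)$ and let $E_\lambda$ be the orthogonal projection onto $U_\lambda$. Both are zero if $\lambda$ is not an eigenvalue. Primes mark the objects of a second model.

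## 2 Problem Formulation

Let $V=\{1,\dots,n\}$ be the set of agents and let $G$ be an undirected, unweighted graph on $V$ with Laplacian $L$. The coalitions are the connected components of $G$, and $C(j)$ is the coalition of agent $j$. Agent $j$ has an action $x_j\in\mathbb R$ and a cost $f_j(x)$. Put
$$f=(f_1,\dots,f_n)^T,\qquad F_C=\sum_{l\in C}f_l,\qquad \mathcal P_j=\partial_jF_{C(j)} .$$
Thus $F_C$ is the objective of coalition $C$, and $\mathcal P$ is the pseudo-gradient.

For each $j$, coalition $C=C(j)$ maintains vectors $g^j,z^j\in\mathbb R^{C}$, whose $l$th entries belong to agent $l$. With $L_C$ the Laplacian of $C$ and gains $k_j>0$, the dynamics are
$$
\begin{aligned}
dx_j&=-k_j\,g^j_j\,dt+\varepsilon\,dW_j,\\
\dot g^j&=-(I+L_C)g^j-L_Cz^j+\partial_jf(x)|_C,\qquad \dot z^j=L_Cg^j .
\end{aligned}\tag{1}
$$
For $\varepsilon=0$, this is the strategy (4)-(5) of [1]. For $\varepsilon>0$, a standard Brownian motion $W$ models small errors in the actions.

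A triple $(G,k,f)$ is called a *model*. The observer knows the form of (1) and records $x(t)$. It does not know the model, $\varepsilon$, $W$ or any auxiliary variable.

**Assumption 1** *Every coalition has at least two members.*

**Assumption 2** *The costs are $C^\infty$ with bounded second derivatives. For some $\gamma>0$, $(x-x')^T(\mathcal P(x)-\mathcal P(x'))\ge\gamma\|x-x'\|^2$ for all $x,x'$.*

The costs have *order at most $d$* if each $f_j$ is a sum of functions of at most $d$ actions. Quadratic costs have order at most two.

**Remark 1** *Some excitation is necessary, because a noise-free run started at the equilibrium is constant. It is supplied by the noise in Theorem 1 and by the initial transient in Theorem 4.*

## 3 Identification of the Coalitions from Their Actions

We first rewrite (1) in the coordinates that matter to the observer. We then explain how the graph enters, state the identification results, and give a strategy that prevents identification.

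### 3.1 The Strategy Seen from Outside

Let $\Lambda$ be the finite set of all Laplacian eigenvalues of graphs on $V$. Extend $g^j$ and $z^j$ by zeros. For $\lambda\in\Lambda$, put $y_{j\lambda}=k_j(E_\lambda g^j)_j$ and $w_{j\lambda}=k_j(E_\lambda z^j)_j$. Each $E_\lambda$ is block diagonal with respect to the coalitions, so (1) gives
$$
\begin{aligned}
dx_j&=-\sum_{\lambda}y_{j\lambda}\,dt+\varepsilon\,dW_j,\\
\dot y_{j\lambda}&=-(1+\lambda)y_{j\lambda}-\lambda w_{j\lambda}+r_{j\lambda}(x),\qquad \dot w_{j\lambda}=\lambda y_{j\lambda},
\end{aligned}\tag{2}
$$
where
$$r_{j\lambda}(x)=k_j\big(E_\lambda\,\partial_jf(x)\big)_j.\tag{3}$$
The variables $w_{j0}$ have no effect and are dropped. The transfer function from $r_{j\lambda}$ to $y_{j\lambda}$ is
$$h_\lambda(s)=s/q_\lambda(s),\qquad q_\lambda(s)=s^2+(1+\lambda)s+\lambda^2 .$$
In particular, $h_0=1/(s+1)$. Collecting the $y$ and $w$ variables in $\eta$, we write (2) as
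$$dx=-\Gamma\eta\,dt+\varepsilon\,dW,\qquad \dot\eta=A\eta+Br(x).$$
The matrices $A,B,\Gamma$ depend only on $n$, and $A$ is Hurwitz.

For $\lambda>0$, a constant added to $r_{j\lambda}$ is absorbed by a shift of $w_{j\lambda}$. We therefore define the *signature* of a model as the family of functions $r_{j0}$ and $\nabla r_{j\lambda}$, $\lambda>0$.

A system is *contracting* if there are $c,\alpha>0$ such that any two solutions with the same continuous forcing $W$ satisfy
$$\|\zeta(t)-\zeta'(t)\|\le ce^{-\alpha t}\|\zeta(0)-\zeta'(0)\|,\qquad t\ge0 .$$
A model is contracting if (2) is. This property depends only on the signature.

**Lemma 1** *Let Assumption 2 hold and let $k_j=\delta\bar k_j$ with fixed $\bar k_j>0$. Then the model is contracting for all sufficiently small $\delta>0$.*

Proof: Given in Section 6.2. □

### 3.2 Discussion of the Mechanism

Suppose that the Laplacian of a coalition has a simple eigenvalue $\lambda$ with unit eigenvector $u_\lambda$. For two members $j$ and $l$, (3) gives
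$$\partial_lr_{j\lambda}=k_j\,u_\lambda(j)\;u_\lambda^T\partial_j\partial_lf .\tag{4}$$
The last factor is unknown, but it is symmetric in $j$ and $l$. Hence, whenever the denominator is nonzero,
$$\frac{\partial_lr_{j\lambda}}{\partial_jr_{l\lambda}}=\frac{k_j\,u_\lambda(j)}{k_l\,u_\lambda(l)} .\tag{5}$$
For $\lambda=0$, this yields the ratios of the gains. For the other eigenvalues, it then yields the eigenvectors.

A multiple eigenspace may impose no relation on any two coordinates. Higher derivatives are then needed. For $j\in S$ and $|S|\ge2$,
$$\partial_{S\setminus\{j\}}\,r_{j\lambda}(0)=k_j\,(E_\lambda c_S)_j,\qquad c_S:=\partial_Sf(0)\in\mathbb R^n .\tag{6}$$
Apart from the gains, a coupling among the actions in $S$ thus shows the observer one vector of $U_\lambda|_S$.

Accordingly, define the *$d$-profile* of $G$ as its partition into coalitions, together with the subspaces $U_\lambda|_S$ for every $\lambda\in\Lambda$ and every set $S$ of at most $d$ members of one coalition.

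### 3.3 Identification Results

**Theorem 1** *There is a map from action paths on $[0,\infty)$ to signatures, depending only on $n$, with the following property. For every contracting model satisfying Assumption 2, every $\varepsilon>0$ and every initial state, it returns the signature of the model almost surely. Conversely, two such models with the same signature and the same $\varepsilon$ have the same stationary law of the actions.*

Proof: Given in Section 6.3. □

**Theorem 2** *Fix $d\ge2$, and consider models satisfying Assumptions 1-2.*

*(i) There is a rule, depending only on $n$ and $d$, that recovers from the signature the $d$-profile of $G$ and the ratios of the gains within each coalition. For every $G$, it is correct whenever $(c_S)_{2\le|S|\le d}$ lies outside a proper algebraic set depending only on $G$ and $d$.*

*(ii) Let $G$ and $G'$ have the same $d$-profile. For every $f$ of order at most $d$, there is $f'$ of order at most $d$ such that $(G,k,f)$ and $(G',k,f')$ have the same coalition objectives and the same signature for all $k$. For every $\varepsilon\ge0$ and every path of $W$, they generate the same set of action paths. They generate the same path from equal initial actions and zero auxiliary states. Moreover, $c'_S=M_Sc_S$ for invertible matrices $M_S$ independent of $f$.*

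Proof: Given in Section 6.4. □

Costs outside the exceptional set in (i) are called *generic at order $d$*. The last sentence of (ii) shows that the ambiguity cannot be removed by enlarging the exceptional sets to other proper algebraic sets. Thus, for generic costs of order at most $d$, the $d$-profile is exactly what can be learned about $G$.

**Remark 2** *Genericity cannot be dropped. If the members of each coalition have identical costs, then $r_{j\lambda}=0$ for all $\lambda>0$, and the signature does not depend on the edges within the coalitions.*

The profile treats the coalitions separately, so it remains to study connected graphs. For a connected graph $G$, define the following quantities.

- $d(G)$ is the least $d\ge2$ for which no other graph on the same vertex set has the same $d$-profile.
- $b(G)$ is the largest number of neighbors that a vertex $v$ has in one component of $G-v$. It is at most the maximum degree, and it equals $1$ for trees.
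- $\mu(G)$ is the second entry in the nonincreasing list of multiplicities of the distinct nonzero Laplacian eigenvalues. It is $0$ if the list has one entry.

**Theorem 3** *(i) Every connected graph on $m\ge2$ vertices satisfies*
$$d(G)\le\max\big\{2,\;1+\min\{b(G),\mu(G)\}\big\}\le\max\{2,\lceil m/2\rceil\}.\tag{7}$$
*In particular, $d(G)=2$ for all trees and all graphs with simple Laplacian spectrum.*

*(ii) Let $p$ be prime, and let $H$ be a proper subgroup of $\mathbb Z_p^\times$ of even order $\Delta$. Let $G$ be the $\Delta$-regular graph on $\mathbb Z_p$ in which $j$ and $l$ are adjacent when $j-l\in H$. Then all relabelings of $G$ have the same $\Delta$-profile, and $d(G)=\Delta+1$. In particular, cycles of prime length $p\ge5$ have $d(G)=3$, and Paley graphs of prime order $p$ have $d(G)=\lceil p/2\rceil$.*

Proof: Given in Section 6.5. □

Once the graph is known, the private costs are exposed as well.

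**Corollary 1** *Consider a contracting model satisfying Assumptions 1-2, with $\varepsilon>0$ and costs generic at order two. Almost surely, one infinite run determines all coalitions, and the edges of every coalition whose graph is a tree or has simple Laplacian spectrum.*

*Suppose that coalition $C$ has simple spectrum and that none of its eigenvectors has two zero entries. Then the run also determines the functions $\partial_j\partial_lf_i$, for all $i,j,l\in C$ with $j\ne l$, up to one common positive factor. The fraction of graphs on $m$ vertices that satisfy these two conditions tends to one as $m\to\infty$.*

Proof: The first part follows from Theorems 1-3. For the second, the graph and the gain ratios are known. For each $\lambda$, at least one of $u_\lambda(j)$ and $u_\lambda(l)$ is nonzero. Hence (4) gives $u_\lambda^T\partial_j\partial_lf$, up to the common scale of the gains. The $u_\lambda$ form a basis of $\mathbb R^C$. The last statement is Lemma 5 in Section 6.1. □

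The common factor is unavoidable, since rescaling the costs of a coalition and inversely rescaling its gains leaves (3) unchanged.

The next result concerns the strategy of [1] without noise. It requires neither monotonicity nor small gains.

**Theorem 4** *Let $\varepsilon=0$, and let $G$ be connected with $n\ge2$. Suppose that no Laplacian eigenvector has a zero entry and that $1$ is not an eigenvalue. Fix $k$. The following holds for almost every quadratic $f$ and almost every initial state. If a model $(G',k',f')$ on $V$ with quadratic costs produces, from some initial state, the same actions on some open time interval, then*
$$G'=G,\qquad k'=\kappa k,\qquad \nabla^2f'_j=\kappa^{-1}\nabla^2f_j\quad(j\in V)$$
*for some $\kappa>0$.*

Proof: Given in Section 6.6. □

**Remark 3** *Theorem 4 also applies to one coalition while the other agents hold their actions fixed. Its spectral conditions hold, for example, for paths whose number $n$ of vertices is a power of two. Their eigenvalues are $2-2\cos(\pi a/n)$, $0\le a<n$, and their eigenvector entries are $\cos(\pi a(2j-1)/(2n))$.*

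### 3.4 A Strategy That Conceals the Graphs

The leak arises because the gradients of different members reach agent $j$ through different filters. It can be closed by summing along a tree, a standard device, and equalizing the filters.

Let $D$ be an integer bound on the diameters of all coalitions. For each $j$, fix a shortest-path spanning tree of $C(j)$ rooted at $j$. A member $l$ at depth $\ell$ keeps variables $\xi^j_{l,a}$, $0\le a\le D-\ell$, governed by
$$
\begin{aligned}
\dot\xi^j_{l,0}&=-\xi^j_{l,0}+\partial_jf_l(x),\\
\dot\xi^j_{l,a}&=-\xi^j_{l,a}+\xi^j_{l,a-1}+\mathbf 1_{\{a=D-\ell\}}\sum_{i\text{ child of }l}\xi^j_{i,a-1}\qquad(a\ge1),\\
dx_j&=-k_j\,\xi^j_{j,D}\,dt+\varepsilon\,dW_j .
\end{aligned}\tag{8}
$$

**Theorem 5** *Let Assumption 2 hold. For given $\varepsilon$ and $W$, the set of action paths of (8) depends only on $\mathcal P$, $k$ and $D$. So does the path obtained from given initial actions and zero auxiliary states. If $\varepsilon=0$ and $k_j=\delta\bar k_j$, there is $\delta^*>0$, depending only on $\mathcal P$, $\bar k$ and $D$, such that the actions converge exponentially to the Nash equilibrium from every initial state whenever $0<\delta<\delta^*$.*

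Proof: Given in Section 6.7. □

**Remark 4** *The same paths are produced by $n$ isolated players with costs $F_{C(j)}$ who run (8), so the actions do not even show that communication takes place. The price is that each agent must know its position in the trees and keep up to $(D+1)|C|$ variables.*

## 4 A Numerical Example

We use costs of the form $f_j=a_jx_j^2+x_j\sum_lx_l$, which appear in the example of [1]. For these costs, $c_{\{j,l\}}=e_j+e_l$.

First let three agents communicate along the path 1–2–3, with gains $\delta(1,2,3)$. The pairs $(\partial_lr_{j\lambda},\partial_jr_{l\lambda})/\delta$ are as follows.

| $(j,l)$ | $\lambda=0$ | $\lambda=1$ | $\lambda=3$ |
|---|---|---|---|
| $(1,2)$ | $(2/3,\ 4/3)$ | $(1/2,\ 0)$ | $(-1/6,\ 2/3)$ |
| $(1,3)$ | $(2/3,\ 2)$ | $(0,\ 0)$ | $(1/3,\ 1)$ |

By (5), the column $\lambda=0$ gives the gain ratios $1:2:3$. The column $\lambda=3$ then gives $u_3=(1,-2,1)^T/\sqrt6$, and orthogonality gives $u_1=(1,0,-1)^T/\sqrt2$. The matrix $u_1u_1^T+3u_3u_3^T$ is the Laplacian of the path.

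Next let five agents, indexed by $\mathbb Z_5$, communicate along the pentagon $j\sim j\pm1$. Let $G'$ be the pentagram $j\sim j\pm2$, with costs
$$f'_i=f_i+\sum_{\{j,l\}\not\ni i}\omega_{ijl}\,x_jx_l .$$
The sum is over pairs of distinct agents, with $\omega_{ijl}=2$ if $j+l\equiv2i\pmod5$ and $\omega_{ijl}=-1$ otherwise.

Both graphs have the same three distinct eigenvalues. Hence the numbers $(E_\lambda c)_j$ are determined by $\sum_ic_i$, $c_j$ and $(Lc)_j$. For the coefficient vector of $x_jx_l$, these three quantities are $(2,1,1)$ in both models if $j-l\equiv\pm1$, and $(2,1,2)$ in both models otherwise. The square terms agree because both graphs are 2-regular. The two models therefore have the same functions (3). From equal initial actions and zero auxiliary states, they produce identical action paths, although their graphs have no edge in common.

## 5 Conclusion

Under the strategy of [1], with noisy actions and generic costs, the actions reveal the Laplacian eigenspaces on sets as large as the order of the couplings. Order two exposes trees and almost all graphs, whereas Paley graphs of prime order stay hidden until a coupling involves more than half of the members. Equalizing the filters removes the leak. These are identifiability results. The observation time needed for a prescribed accuracy is not bounded here, and it may be large when the gains are small or the eigenvalues are close.

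## References

[1] M. Ye and G. Hu, "Simultaneous social cost minimization and Nash equilibrium seeking in non-cooperative games," *Chinese Control Conference*, 2017.

[2] M. Meng and X. Li, "On the linear convergence of distributed Nash equilibrium seeking for multi-cluster games under partial-decision information," arXiv:2005.06923.

[3] Y. Pang and G. Hu, "Nash equilibrium seeking in N-coalition games via a gradient-free method," arXiv:2008.12909.

[4] D. Lei, J. Wang, J. Liu, F. Xiao and Y. Zheng, "Distributed Nash equilibrium seeking for open multi-coalition games: a mass-preserving gradient-tracking-based algorithm," arXiv:2610.08311.

[5] R. Freeman, P. Yang and K. Lynch, "Stability and convergence properties of dynamic average consensus estimators," *IEEE Conference on Decision and Control*, 2006.

[6] Y. E. Xu, C. K. Ling and F. Fang, "Learning coalition structures with games," arXiv:2312.09058.

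[7] Y. E. Xu, Z. Feng and F. Fang, "Deviate or not: learning coalition structures with multiple-bit observations in games," arXiv:2412.10636.

[8] P. Hespanhol and A. Aswani, "Hypothesis testing approach to detecting collusion in competitive environments," arXiv:2003.09967.

[9] Y. Zhu, M. Schaub, A. Jadbabaie and S. Segarra, "Network inference from consensus dynamics with unknown parameters," arXiv:1908.01393.

[10] H. van Waarde, P. Tesi and M. K. Camlibel, "Topology identification of heterogeneous networks: identifiability and reconstruction," *Automatica*, vol. 123, 2021.

[11] Y. Li, J. He, J. Hendrickx and D. Dimarogonas, "Preserving topology privacy of network systems by feedback: conditions and distributed design," arXiv:2605.15743.

[12] D. Hayden, Y. Yuan and J. Gonçalves, "Network identifiability from intrinsic noise," *IEEE Transactions on Automatic Control*, vol. 62, 2017.

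[13] D. Monderer and L. Shapley, "Potential games," *Games and Economic Behavior*, vol. 14, 1996.

[14] M. Browning and P.-A. Chiappori, "Efficient intra-household allocations: a general characterization and empirical tests," *Econometrica*, vol. 66, 1998.

[15] Y. De Castro, T. Espinasse and P. Rochet, "Reconstructing undirected graphs from eigenspaces," arXiv:1603.08113.

[16] E. Blåsten, H. Isozaki, M. Lassas and J. Lu, "Gel'fand's inverse problem for the graph Laplacian," arXiv:2101.10026.

[17] C. Godsil and J. Smith, "Strongly cospectral vertices," arXiv:1709.07975.

[18] T. Emmrich, M. Juhnke-Kubitzke and S. Kunis, "Two subspace methods for frequency sparse graph signals," arXiv:2310.11292.

[19] T. Tao, "An uncertainty principle for cyclic groups of prime order," *Mathematical Research Letters*, vol. 12, 2005.

[20] N. Christoffersen, K. Luh, H. Nguyen and J. Wang, "Eigenvalue gaps of the Laplacian of random graphs," arXiv:2501.00234.

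## 6 Appendix

### 6.1 Preliminaries

**Lemma 2** *For distinct $\lambda,\nu\in\Lambda$, the polynomials $q_\lambda$ and $q_\nu$ are coprime unless $\{\lambda,\nu\}=\{0,1\}$. The functions $h_\lambda$, $\lambda\in\Lambda$, are linearly independent.*

Proof: We have
$$q_\nu-q_\lambda=(\nu-\lambda)(s+\lambda+\nu).\tag{9}$$
A common root must therefore be $-(\lambda+\nu)$, and substitution gives $(\lambda-1)(\lambda+\nu)+\nu^2=0$. If one of the two eigenvalues is $0$, the other is $1$. If both are positive, then $0<\lambda<1$.

In the latter case, every automorphism of $\overline{\mathbb Q}$ preserves the equation. It also maps positive Laplacian eigenvalues to positive Laplacian eigenvalues, because the characteristic polynomials have integer coefficients. Thus all conjugates of the algebraic integer $\lambda$ lie in $(0,1)$. Their product is an integer, a contradiction.

Consequently, each $h_\lambda$ with $\lambda\notin\{0,1\}$ has a pole shared by no other. The remaining functions $1/(s+1)$ and $s/(s+1)^2$ are independent. □

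The next lemma is an incremental form of the two-time-scale argument in [1].

**Lemma 3** *Let $A$ be Hurwitz and $\psi$ globally Lipschitz. Suppose that $-\Gamma A^{-1}\psi=\Theta\mathcal P$, where $\Theta$ is positive diagonal and $\mathcal P$ is as in Assumption 2. Then*
$$dx=-\delta\Gamma\eta\,dt+\varepsilon\,dW,\qquad\dot\eta=A\eta+\psi(x)$$
*is contracting for all sufficiently small $\delta>0$.*

Proof: Let tildes denote differences between two solutions. The forcing cancels, and $e=\tilde x+\delta\Gamma A^{-1}\tilde\eta$ satisfies $\dot e=-\delta\Theta\tilde{\mathcal P}$. Let $X\succ0$ solve $XA+A^TX=-I$, and put $\mathcal V=e^T\Theta^{-1}e+\theta\delta\,\tilde\eta^TX\tilde\eta$. For some $c_0>0$ independent of $\delta$ and $\theta$,
$$\dot{\mathcal V}\le\delta\big(-2\gamma\|\tilde x\|^2+c_0(\delta+\theta)\|\tilde x\|\|\tilde\eta\|-\theta\|\tilde\eta\|^2\big).$$
The right side is negative definite for $\theta=\gamma/c_0^2$ and $\delta\le\theta$. Since $\mathcal V$ is a positive definite quadratic form in $(\tilde x,\tilde\eta)$, the claim follows. □

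**Lemma 4** *(Chebotarev; see [19]) For prime $p$, every square submatrix of $(e^{2\pi\mathrm i aj/p})_{a,j\in\mathbb Z_p}$ is nonsingular.*

**Lemma 5** *([20], Theorems 1.2 and 2.7) With probability tending to one as $m\to\infty$, the Laplacian of a uniformly random graph on $m$ vertices has simple spectrum, and none of its eigenvectors has more than one zero entry.*

### 6.2 Proof of Lemma 1

We have $h_0(0)=1$ and $h_\lambda(0)=0$ for $\lambda>0$. Hence
$$(-\Gamma A^{-1}Br)_j=r_{j0}=k_j\mathcal P_j/|C(j)|.$$
Rescale $\eta$ by $1/\delta$. The function $\psi=Br/\delta$ is Lipschitz and independent of $\delta$. Lemma 3 applies with $\Theta=\mathrm{diag}\{\bar k_j/|C(j)|\}$.

### 6.3 Proof of Theorem 1

*Step 1: One path determines the stationary law.* Extend $W$ to all of $\mathbb R$. For integers $a\ge0$, let $\zeta^a$ be the solution of (2) that starts from zero at time $-a$. Contraction gives
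$$\|\zeta^{a+1}(t)-\zeta^a(t)\|\le ce^{-\alpha(t+a)}\|\zeta^{a+1}(-a)\|,\qquad t\ge-a .$$
The variables $\|\zeta^{a+1}(-a)\|$ are identically distributed, and their mean is finite because the drift is Lipschitz. Hence $\zeta^a$ converges almost surely, locally uniformly, to a solution $\zeta^\circ=(x^\circ,\eta^\circ)$ with finite first moments.

The value $\zeta^\circ(t)$ is a fixed measurable function of the increments of $W$ before time $t$. Thus $\zeta^\circ$ is stationary and ergodic. Every other solution approaches it exponentially.

Apply the ergodic theorem to a countable, law-determining family of bounded Lipschitz functions of finitely many values $x(t+t_i)$, with rational $t_i\ge0$. Their time averages along the observed path converge almost surely to their expectations under the law of $x^\circ$. The path therefore determines this law.

*Step 2: The law determines the drift.* Since $A$ is Hurwitz,
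$$\eta^\circ(t)=\int_{-\infty}^te^{A(t-\tau)}Br(x^\circ(\tau))\,d\tau .$$
So $\beta(t)=\Gamma\eta^\circ(t)$ is a functional of the past of $x^\circ$. The process
$$x^\circ(t)-x^\circ(0)+\int_0^t\beta(\tau)\,d\tau=\varepsilon\,(W(t)-W(0))$$
is a martingale in the filtration generated by that past.

Suppose that a second contracting model has the same stationary law. On the common path space, $\int_0^t(\beta-\beta')\,d\tau$ is a continuous martingale of finite variation. Hence $\beta=\beta'$ on $[0,\infty)$ almost surely.

*Step 3: The drift determines the signature.* The law of $x^\circ(1)$ has full support. Indeed, given $\zeta^\circ(0)$, any continuous action path starting at $x^\circ(0)$ is produced by some continuous forcing. Solutions depend continuously on the forcing, and Wiener measure has full support.

Let $Q=(s+1)\prod_{\lambda\in\Lambda\setminus\{0\}}q_\lambda$. Fix $j$, and define smooth functions $\phi_a$ by
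$$\sum_\lambda Q(s)h_\lambda(s)\,(r_{j\lambda}-r'_{j\lambda})(x)=\sum_{a\ge0}s^a\phi_a(x).\tag{10}$$
Applying $Q(d/dt)$ to $\beta_j-\beta'_j=0$ gives, in the sense of distributions on $(0,\infty)$,
$$\sum_a\frac{d^a}{dt^a}\,\phi_a(x^\circ(t))=0.\tag{11}$$

Suppose that some $\phi_a$ with $a\ge1$ is nonconstant, and take the largest such $a$. Integrating (11) $a$ times shows that $\phi_a(x^\circ(t))$ is continuously differentiable in $t$. Its quadratic variation therefore vanishes. By Itô's formula, this variation is $\varepsilon^2\int\|\nabla\phi_a(x^\circ)\|^2dt$. So $\nabla\phi_a(x^\circ(1))=0$ almost surely, and full support makes $\phi_a$ constant, a contradiction.

Thus all $\phi_a$ with $a\ge1$ are constant. Then (11) and full support give $\phi_0\equiv0$. Since $\phi_0=Q(0)(r_{j0}-r'_{j0})$ and $Q(0)\ne0$, we obtain $r_{j0}=r'_{j0}$. Taking gradients in (10) and using Lemma 2 gives $\nabla r_{j\lambda}=\nabla r'_{j\lambda}$ for all $\lambda$. The stationary law therefore determines the signature, and Step 1 provides the required map.

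Conversely, if two signatures agree, the two systems (2) coincide after constant shifts of the $w_{j\lambda}$. Their stationary action laws are then equal.

### 6.4 Proof of Theorem 2

*(i)* By (6), the signature provides the numbers $v_{S\lambda}(j)=k_j(E_\lambda c_S)_j$ for $j\in S$ and $2\le|S|\le d$. Each use of "generically" below excludes the zeros of finitely many nonzero polynomials in the $c_S$. These polynomials do not involve the gains.

For $S=\{j,l\}$, generically,
$$\rho_{jl}:=\frac{v_{S0}(j)}{v_{S0}(l)}=\frac{k_j}{k_l}\,\tau_{jl},$$
where $\tau_{jl}$ is the mean of $c_S$ over $C(j)$ divided by its mean over $C(l)$. We have $\tau_{jl}=1$ if $C(j)=C(l)$. Otherwise, $\tau_{jl}$ is a nonconstant rational function of $c_S$.

For distinct $i,j,l$, we have $\rho_{ij}\rho_{jl}\rho_{li}=\tau_{ij}\tau_{jl}\tau_{li}$, and the three factors depend on disjoint sets of variables. Generically, the product equals one exactly when the three agents belong to one coalition. This identifies all coalitions with at least three members.

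Each remaining agent $j$ has one partner $j^*$. For $S=\{j,l\}$ and $c=c_S$,
$$\frac{v_{S2}(j)}{v_{S0}(j)}=\frac{c(j)-c(j^*)}{c(j)+c(j^*)} .$$
For two remaining agents, the sum of this quotient and the corresponding quotient for $l$ vanishes identically in $c$ if and only if $l=j^*$. Generically, this identifies the remaining coalitions. Within a coalition, $\rho_{jl}=k_j/k_l$.

Now let $S$ lie in one coalition. Removing the gain ratios from $v_{S\lambda}$ gives a positive multiple of $(E_\lambda c_S)|_S$. As $c_S$ varies, this vector ranges over $U_\lambda|_S$. Let $\mathcal F$ be the finite family of subspaces $U'_\lambda|_S$, over all graphs $G'$ on $V$. Generically, the vector lies in no member of $\mathcal F$ that fails to contain $U_\lambda|_S$. Hence $U_\lambda|_S$ is the intersection of the members that contain the vector. By Assumption 1, restrictions to single vertices follow from restrictions to pairs.

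*(ii)* Let $x^{[T]}$ be $x$ with the coordinates outside $T$ set to zero, and put
$$f^S(x)=\sum_{T\subseteq S}(-1)^{|S\setminus T|}f(x^{[T]}).$$
By inclusion-exclusion and the bound on the order, $f=\sum_{|S|\le d}f^S$. Each $f^S$ is smooth, has bounded second derivatives and depends only on the actions in $S$. It vanishes when any of these actions is zero.

Each eigenspace is a direct sum over the coalitions. Equality of the profiles therefore gives $E_0=E'_0$, and $U_\lambda|_S=U'_\lambda|_S$ for every $S\subseteq V$ with $|S|\le d$. The linear maps
$$\Phi_S:c\mapsto\big(E_0c,\ ((E_\lambda c)|_S)_{\lambda>0}\big)$$
and $\Phi'_S$ are thus surjections from $\mathbb R^n$ onto the same space $U_0\oplus\bigoplus_{\lambda>0}U_\lambda|_S$. So $\Phi'_SM_S=\Phi_S$ for some invertible $M_S$.

Set $f'=\sum_SM_Sf^S$. Then $E'_0f'=E_0f$, so the coalition objectives agree and Assumption 2 is preserved. Moreover,
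$$(E'_\lambda M_S\partial_jf^S)_j=(E_\lambda\partial_jf^S)_j .$$
This holds by construction for $j\in S$, and both sides vanish for $j\notin S$. Summing over $S$ gives $r'=r$. Since $\partial_Tf^S(0)=0$ for $T\ne S$, we also have $c'_S=M_Sc_S$.

The two models now have the same system (2). The initial values of $y_{j\lambda}$ and $w_{j\lambda}$ that arise from (1) are arbitrary if $U_\lambda|_{\{j\}}\ne0$, and zero otherwise. This condition is the same for both graphs. Zero auxiliary states give zero initial values in both. The statements about action paths follow.

### 6.5 Proof of Theorem 3

*(i)* Let $G'$ have the same $d$-profile as $G$. The two graphs then have the same distinct eigenvalues. Any linear relation that holds on $U_\lambda$ and involves at most $d$ coordinates also holds on $U'_\lambda$.

*Case $d\ge\mu(G)+1$.* Suppose that $\dim U_\lambda=a<d$. Choose a set $T$ of $a$ vertices with $U_\lambda|_T=\mathbb R^T$. The space $U_\lambda$ is defined by relations that express each other coordinate in terms of those in $T$. Each relation involves at most $a+1$ coordinates, so $U'_\lambda\subseteq U_\lambda$. Equality follows from $U'_\lambda|_T=\mathbb R^T$.

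This applies to all eigenspaces with at most one exception. The exceptional one is the orthogonal complement of the others. Hence $L'=L$.

*Case $d\ge b(G)+1$.* Fix a vertex $v$ and an eigenvalue $\lambda$ with $E'_\lambda e_v\ne0$. By equality of the profiles, there is $\bar u\in U_\lambda$ with $\bar u(v)=1$.

For a component $Y$ of $G-v$, let $\iota_Y\in\mathbb R^Y$ be the indicator of the neighbors of $v$ in $Y$, and put $\varphi_Y(u)=\iota_Y^T\,u|_Y$. Every $u\in U_\lambda$ satisfies
$$(L_{YY}-\lambda I)\,u|_Y=u(v)\,\iota_Y,$$
where $L_{YY}$ is the principal submatrix on $Y$. Multiplying by $(\bar u|_Y)^T$ and using symmetry gives
$$\varphi_Y(u)=\varphi_Y(\bar u)\,u(v).$$
This relation involves at most $b(G)+1$ coordinates, so it also holds for $u\in U'_\lambda$. Summing over $Y$, we obtain for such $u$
$$(Lu)(v)=(L\bar u)(v)\,u(v)=\lambda u(v)=(L'u)(v).$$

In particular, $e_v^T(L-L')E'_\lambda e_v=0$. This is trivially true when $E'_\lambda e_v=0$ as well. Summing over $\lambda$ with weights $1$ and $\lambda$ yields
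$$e_v^T(L-L')e_v=0,\qquad e_v^T(L-L')L'e_v=0 .$$
Let $\mathcal N$ and $\mathcal N'$ be the two neighborhoods of $v$. The first identity says that $|\mathcal N|=|\mathcal N'|$. The second says that
$$|\mathcal N||\mathcal N'|+|\mathcal N\cap\mathcal N'|=|\mathcal N'|^2+|\mathcal N'| .$$
Hence $\mathcal N=\mathcal N'$. As $v$ is arbitrary, $G'=G$.

The second inequality in (7) follows from $2\mu(G)\le m-1$.

*(ii)* Since $\Delta$ is even, $-1\in H$, so $G$ is undirected. It is connected because $p$ is prime. The character $j\mapsto e^{2\pi\mathrm i aj/p}$ is an eigenvector with eigenvalue
$$\Delta-\sum_{l\in H}e^{2\pi\mathrm i al/p},$$
which depends only on $aH$. Thus the complexification of each eigenspace with a nonzero eigenvalue contains at least $\Delta$ distinct characters.

By Lemma 4, the restrictions of these characters span $\mathbb C^S$ whenever $|S|\le\Delta$. Taking real parts gives $U_\lambda|_S=\mathbb R^S$. The $\Delta$-profile is therefore invariant under every relabeling of the vertices.

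Since $G$ is neither empty nor complete, some relabeling changes its edge set. So $d(G)>\Delta$, and (7) gives $d(G)=\Delta+1$. Cycles correspond to $\Delta=2$. Paley graphs correspond to $\Delta=(p-1)/2$ with $p\equiv1\pmod4$.

### 6.6 Proof of Theorem 4

The spectrum $\Sigma$ of $L$ is simple, since a multiple eigenspace contains a nonzero vector with a zero entry. In this proof, put
$$Q=(s+1)\prod_{\lambda\in\Sigma\setminus\{0\}}q_\lambda,\qquad P_\lambda=Qh_\lambda,\qquad R_\lambda=(\partial_lr_{j\lambda})_{j,l}.$$
The matrices $R_\lambda$ are constant. By Lemma 2, the displayed factors of $Q$ are pairwise coprime. The actions satisfy the monic system of order $2n$
$$Q\!\left(\tfrac d{dt}\right)\dot x_j+\sum_{\lambda\in\Sigma}P_\lambda\!\left(\tfrac d{dt}\right)r_{j\lambda}(x)=0,\qquad j\in V.\tag{12}$$

*Step 1: Almost every path satisfies no affine equation of lower order.* Restricted to $\lambda\in\Sigma$, system (2) has dimension $2n^2$. All its states arise from (1), because no $u_\lambda(j)$ vanishes.

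Two states with the same action path coincide. Indeed, their difference solves the unforced equations with $\sum_\lambda y_{j\lambda}=0$. Coprimality forces every $y_{j\lambda}$ to vanish, and then every $w_{j\lambda}$ vanishes. By dimension, the states correspond affinely and bijectively to the solutions of (12).

The characteristic polynomial of (12) is $\chi=\det(sQI+\sum_\lambda P_\lambda R_\lambda)$. For the particular costs $f_j=a_jx_j^2/2$,
$$\chi=\prod_j(sQ+k_ja_jN_j),\qquad N_j=\sum_\lambda u_\lambda(j)^2P_\lambda .$$
At each root of $sQ$, exactly one $P_\lambda$ is nonzero. So $N_j$ and $sQ$ are coprime, and the roots of the $j$th factor are the solutions of $-sQ/N_j=k_ja_j$. For all but finitely many $a_j$, they are simple and avoid any prescribed finite set. Choosing the $a_j$ successively makes the roots of $\chi$ distinct and nonzero. This property is the nonvanishing of a polynomial in the cost coefficients, so it holds for almost every quadratic $f$.

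For such $f$, almost every solution contains all $2n^2$ exponential modes. The constant $1$ and the derivatives $x_j^{(a)}$, for $j\in V$ and $0\le a<2n$, are then linearly independent on every open interval.

*Step 2: The spectra agree.* Let $\Sigma'$ be the set of distinct eigenvalues of $G'$. The second model satisfies the analogue of (12), which is monic of order $2|\Sigma'|\le2n$. Step 1 forces $|\Sigma'|=n$. Subtracting the two systems and using Step 1 again gives
$$sQI+\sum_{\lambda\in\Sigma}P_\lambda R_\lambda=sQ'I+\sum_{\nu\in\Sigma'}P'_\nu R'_\nu .\tag{13}$$

Let $\mathcal H=\mathrm{span}\{P_\lambda\}$ and $\mathcal H'=\mathrm{span}\{P'_\nu\}$. Both have dimension $n$ by Lemma 2. The $(1,2)$ entry of (13) lies in $\mathcal H'$. By (4), the $(1,2)$ entry of the left side ranges over all of $\mathcal H$ as $c_{\{1,2\}}$ varies. There are finitely many possible spaces $\mathcal H'$. Hence, for almost every $f$, (13) forces $\mathcal H=\mathcal H'$.

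Suppose that $\lambda\in\Sigma\setminus\Sigma'$. Then $\lambda\notin\{0,1\}$, so $q_\lambda$ is coprime to $sQ'$ by Lemma 2. Modulo $q_\lambda$, the space $\mathcal H$ is spanned by $P_\lambda$.

Take $\nu\in\Sigma'\setminus\{0\}$. The polynomials $P'_0=sQ'/q_0$ and $P'_\nu=sQ'/q_\nu$ are then linearly dependent modulo $q_\lambda$, and hence so are $q_0$ and $q_\nu$. By (9), the residues of these two are
$$-\lambda(s+\lambda)\qquad\text{and}\qquad(\nu-\lambda)(s+\lambda+\nu),$$
which are linearly independent. This contradiction shows that $\Sigma'=\Sigma$.

*Step 3: The models agree.* Now (13) and Lemma 2 give $R'_\lambda=R_\lambda$ for all $\lambda$. The spectrum of $G'$ is simple, so $G'$ is connected and (4) holds for both models. For almost every $f$, all off-diagonal entries of every $R_\lambda$ are nonzero, so (5) applies.

For $\lambda=0$, (5) gives $k'=\kappa k$. For the other eigenvalues, it gives $u'_\lambda=\pm u_\lambda$, and hence $L'=L$. Finally, (4), which also holds for $j=l$, gives $u_\lambda^T\partial_j\partial_l(f-\kappa f')=0$ for all $\lambda,j,l$. This proves the statement about the Hessians.

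### 6.7 Proof of Theorem 5

Let $\sigma_{ja}$ be the sum of $\xi^j_{l,a}$ over the members $l$ of depth at most $D-a$. For $1\le a\le D$, each variable with index $a-1$ feeds exactly one variable with index $a$. That variable belongs to the same agent if the agent has one, and to its parent otherwise. Only the root has a variable with index $D$. Summing (8) therefore gives
$$
\begin{aligned}
\dot\sigma_{j0}&=-\sigma_{j0}+\mathcal P_j(x),\\
\dot\sigma_{ja}&=-\sigma_{ja}+\sigma_{j,a-1}\qquad(1\le a\le D),\\
dx_j&=-k_j\sigma_{jD}\,dt+\varepsilon\,dW_j .
\end{aligned}\tag{14}
$$
This closed system involves only $\mathcal P$, $k$, $D$ and the forcing. Every initial value of $\sigma$ is attained, and zero auxiliary states give $\sigma=0$. This proves the statements about action paths.

By strong monotonicity, $\mathcal P$ has a unique zero $x^*$, and each $F_C$ is convex in the actions of $C$. So $x^*$ is the unique Nash equilibrium. The $\sigma$-subsystem of (14) is Hurwitz, with steady state $\sigma_{jD}=\mathcal P_j(x)$. Lemma 3, with $\Theta=\mathrm{diag}\{\bar k_j\}$, shows that (14) is contracting for $\delta$ below a threshold determined by $\mathcal P$, $\bar k$ and $D$. For $\varepsilon=0$, the point $(x^*,0)$ is an equilibrium of (14), so every solution converges to it exponentially.
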